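# Saturation and Time to Interpolation on Linear Models

Claude

*Autonomous unpublished manuscript*

# Abstract

Gradient descent on an overparametrised linear model with an increasing nonlinearity converges to the minimum norm interpolator. We determine how long this takes when the nonlinearity saturates. For $n$ Gaussian samples in proportional dimension with two-valued labels, we find the training curve and the fitting time to leading order in the exponent, provided the limiting norm $\varrho$ of the interpolator is below a constant. With Tanh, fitting takes $\exp((2\varrho+o(1))\sqrt{2\log n})$ steps. With the Gaussian distribution function, the training error decays as $t^{-1/\varrho^2+o(1)}$ and fitting takes $n^{\varrho^2+o(1)}$ steps. For random labels, this exponent $\varrho^2$ is exactly the fundamental price of interpolation.

# Chapter 1

# Introduction

## 1.1 Motivation and Literature Review

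Neural networks can be trained to fit random labels (Zhang et al. [18]). The smallest nonlinear model for this experiment is a single neuron $x\mapsto\psi(\langle w,x\rangle)$ with more weights than samples. Oymak and Soltanolkotabi [15, Theorem 4.1] proved that gradient descent on the squared error converges geometrically to the interpolator nearest its initialisation, if $\psi'$ is bounded above and away from zero.

The dissertation [4, Lemma 2.17, Proposition 2.18] removed the lower bound on $\psi'$, and so covered Sigmoid and Tanh. It confines the pre-activations to a compact interval and uses the least slope of $\psi$ there. On $n$ Gaussian samples in proportional dimension, that interval has length of order $\sqrt n$, so the resulting guarantee for Tanh is $\exp(O(\sqrt n))$ steps. Without a nonlinearity, $O(\log n)$ steps suffice.

**Question 1.** How many steps does a saturating neuron need to interpolate typical data?

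A separate chapter of [4] follows Muthukumar et al. [14] in studying the least excess risk of any interpolator, called the fundamental price of interpolation. For Gaussian features with $d/n\to\gamma$, it tends to the noise variance divided by $\gamma-1$.

**Question 2.** Does this statistical price also govern the running time?

One mechanism answers both questions. While the bulk of the data is being fitted, a few samples are pushed into the flat part of $\psi$, where they exert almost no force. The algorithm then behaves as if such a sample had been deleted. Its pre-activation settles near its leave-one-out value $P_i$, and it needs about $1/\psi'(P_i)$ steps to return.

That flat regions slow training is an old observation (Fahlman [7]). Convergence results for single neurons, such as those of Yehudai and Shamir [17], Frei et al. [8] and Kovačević et al. [11], concern the population loss or samples large enough to learn from. They do not address fitting every one of $n<d$ labels. Dynamical mean field theory describes one sample by an equation with memory (Agoritsas et al. [1]), and is rigorous on bounded time intervals (Celentano et al. [5], Gerbelot et al. [9]). Han [10] treats general first order methods for up to polylogarithmically many steps, and Li and Wei [12] reach polynomially many for approximate message passing in spiked models. Here we must follow every sample for polynomially many steps, through regions of negative curvature.

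## 1.2 A Note on Organisation and Originality

Chapter 2 compares gradient descent with its leave-one-out versions. Chapter 3 deduces the main result, Theorem 3.2. To our knowledge, both its upper and its lower bounds are new.

Lemma 2.1 adapts the contraction argument of [15] and [4]. The leave-one-out method is taken from El Karoui et al. [6] and, for iterates, from Ma et al. [13]. Equation (2.10) is a finite sample form of the cavity equation in [1], and the net argument in Lemma 2.2 is that of Baraniuk et al. [2]. The main new ingredient is Lemma 2.5. It shows that the samples which escape saturation late barely interact, so perturbations grow polynomially in time rather than exponentially.

## 1.3 Problem Setup

**Definition 1.1.** A function $\psi\in C^3(\mathbb R)$ is *saturating with parameters* $\lambda>0$ and $\beta\in[1,2]$ if the following hold.

- $\psi'$ is even, $0<\psi'\le1$, and $\psi'''$ is bounded.
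- $|z|^{-\beta}\log(1/\psi'(z))\to\lambda$ as $|z|\to\infty$.
- $|\psi''(z)|\le C(1+|z|)^{\beta-1}\psi'(z)$ for some constant $C$.

Sigmoid, Tanh and the standard Gaussian distribution function (Probit) are saturating, with $(\lambda,\beta)=(1,1)$, $(2,1)$ and $(\frac12,2)$ respectively.

Let $(X_i,B_i)_{i\le n}$ be i.i.d., with $X_i\sim\mathcal N(0,I_d)$ and $B_i\in\{-b,b\}$ for a fixed $b>0$. The labels are $Y_i=\psi(B_i)$. The dependence of $B_i$ on $X_i$ is arbitrary and may vary with $n$. We let $n\to\infty$ with $d/n\to\gamma\in(1,\infty)$. The matrix with rows $X_i$ is $\mathbf X$, and the empirical risk is

$$R(w)=\frac1n\sum_{i=1}^n\big(\psi(\langle w,X_i\rangle)-Y_i\big)^2 .$$

**Algorithm 1:** Gradient Descent

**Input:** $W_0=0$ and stepsize $\eta=\theta n/(2d)$, with $\theta\in(0,\frac14]$ fixed;
**for** $t=0,1,\dots$ **do** $W_{t+1}=W_t-\eta\nabla R(W_t)$ **end**

The minimum norm interpolator is $W_{\ell_2}=\mathbf X^\dagger B$. We assume that $\|W_{\ell_2}\|$ converges in probability to a constant $\varrho$. Corollary 3.3 verifies this for random labels.

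**Definition 1.2.** Fix a tolerance $0<\omega<\psi(\infty)-\psi(b)$. The *fitting time* $T_{\rm fit}$ is the least $T$ such that $|\psi(\langle W_t,X_i\rangle)-Y_i|\le\omega$ for all $i$ and all $t\ge T$.

Finally, fix any $\bar\gamma>1$ and $\bar b<\infty$. We assume throughout that

$$\gamma\ge\bar\gamma,\qquad b\le\bar b,\qquad b/\sqrt\gamma\le\delta_0, \tag{1.1}$$

where $\delta_0=\delta_0(\psi,\theta,\bar\gamma,\bar b)>0$ is a constant supplied by the proof. This covers every $b$ once $\gamma$ is a large enough constant, and every $\gamma>1$ once $b$ is a small enough constant.

Positive constants $c,C$ depend only on $\psi,\theta,\bar\gamma,\bar b$ and may change between lines. We write $\|\cdot\|$ for Euclidean and operator norms. "With high probability" means with probability tending to $1$, random $o(1)$ terms tend to zero in probability, and $n$ is always sufficiently large.

# Chapter 2

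# Leave-One-Out Dynamics

## 2.1 Contraction towards the Interpolator

Put $x_i=X_i/\sqrt d$, $\mathbf x=\mathbf X/\sqrt d$, $\mathbf K=\mathbf x\mathbf x^T$, $\mathcal M=\mathrm{Im}(\mathbf X^T)$ and $w_t=\sqrt d\,W_t$. Define

$$f_i(z)=\theta(\psi(z)-Y_i)\psi'(z),\qquad z_{i,t}=\langle x_i,w_t\rangle,\qquad u_{i,t}=z_{i,t}-B_i,\qquad F_{i,t}=f_i(z_{i,t}).$$

Algorithm 1 becomes

$$w_{t+1}=w_t-\sum_iF_{i,t}\,x_i. \tag{2.1}$$

Write $f_i(z)=m_i(z)(z-B_i)$, and let $\mathrm{ex}(D)$ be the distance from $D\in\mathbb R$ to $[0,\theta]$. By Definition 1.1, $\psi$ and $\psi''$ are bounded. Since $f_i'=\theta\psi'^2+\theta(\psi-Y_i)\psi''$, we have

$$\begin{gathered}
\frac{c\,\psi'(z)}{1+|z|}\le m_i(z)\le\theta,\qquad |f_i(z)|\le C\psi'(z),\qquad |f_i'|+|f_i''|\le C,\\
\mathrm{ex}(f_i'(z))\le C(1+|z|)^{\beta-1}|f_i(z)|.
\end{gathered}\tag{2.2}$$

In particular, $m_i(z)\ge e^{-C(1+z^2)}$. The number $a=f_i'(B_i)=\theta\psi'(b)^2\in[c,\theta]$ does not depend on $i$.

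**Lemma 2.1.** Suppose $cI\preceq\mathbf K\preceq4I$, and let $e_t=w_t-\sqrt d\,W_{\ell_2}$. Then $\|e_t\|$ is nonincreasing, $c\|e_t\|^2\le\|u_t\|^2\le4\|e_t\|^2$ and $\|u_t\|^2\le Cnb^2$. If moreover $\mu\in(0,\theta]$ and $m_i(z_{i,s})\ge\mu$ for all $i\notin S$ and $r\le s<t$, then

$$\|u_t\|^2\le Cn\,e^{-c\mu(t-r)}+C\max_{r\le s<t}\sum_{i\in S}u_{i,s}^2 .$$

*Proof.* The norms are comparable because $e_t\in\mathcal M$ and $u_t=\mathbf xe_t$. As $4m_i\le1$, equation (2.1) gives

$$\|e_{s+1}\|^2\le\|e_s\|^2-2\sum_iF_{i,s}u_{i,s}+4\sum_iF_{i,s}^2\le\|e_s\|^2-\sum_im_i(z_{i,s})u_{i,s}^2 .$$

Together with $\|u_0\|^2=nb^2$, this proves the first claims. Under the further hypothesis, the right side is at most $(1-c\mu)\|e_s\|^2+\mu\sum_{i\in S}u_{i,s}^2$, and we iterate. □

## 2.2 A High Probability Event

Let $w_t^i$ follow (2.1) from $0$ with sample $i$ deleted, and put $z^i_{j,t}=\langle x_j,w^i_t\rangle$. Set $D^i_{j,t}=f_j'(z^i_{j,t})$ for $j\ne i$ and $D^i_{i,t}=0$. The Jacobians of this run, their products and their normalised traces are

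$$\mathbf J^i_t=I-\sum_jD^i_{j,t}x_jx_j^T,\qquad \mathbf U^i(t,s)=\mathbf J^i_{t-1}\cdots\mathbf J^i_s,\qquad \tau^i(t,s)=\tfrac1d\mathrm{Tr}\,\mathbf U^i(t,s),$$

with $\mathbf U^i(s,s)=I$. These matrices and the vectors $w^i_t$ are independent of $x_i$. The Jacobian of the full run at an interpolator is $\mathbf A=I-a\mathbf x^T\mathbf x$.

We shall choose a large integer $p\ge10$, then a small $\epsilon\in(0,1)$, and then $\delta_0$. Constants $C_p$ may depend also on $p$, but not on $\epsilon$ or $\delta_0$. Put $\epsilon_t=\frac\epsilon2(1+t)^{-p-1}$, and let $\Pi_t$ be the projection onto the ball of radius $\epsilon_t\sqrt d$ about the origin. The variable

$$\Xi_i=1+\sup_{t\ge0}\frac{|\langle x_i,\Pi_t(w^i_{t+1}-w^i_t)\rangle|}{(1+t)\epsilon_t}$$

measures how hard the other samples push sample $i$.

**Lemma 2.2.** With high probability, the following hold.

1. $cI\preceq\mathbf K\preceq4I$.
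2. For all index sets $S$ and $0\le l\le n$, the matrix $(\langle x_j,\mathbf A^lx_k\rangle\mathbb 1_{j\ne k})_{j,k\in S}$ has norm at most $C(|S|/n)^{1/3}$.
3. For all $j\ne i$ and $s\le t\le n$, with $\mathbf U=\mathbf U^i(t,s)$, both $|\langle x_j,\mathbf Ux_i\rangle|$ and $|\langle x_i,\mathbf Ux_i\rangle-\tau^i(t,s)|$ are at most $n^{-0.49}\|\mathbf U\|$.
4. $\sum_ie^{\Xi_i^2/8}\le Cn$. In particular, $\max_i\Xi_i^2\le C\log n$.

*Proof.* Part 1 follows from Theorem A.1. Part 3 follows from Theorem A.2, the Gaussian tail bound and a union bound, after conditioning on the samples other than $i$.

For part 2, let $\mathbf H=\mathbf x\mathbf A^l\mathbf x^T=\mathbf K(I-a\mathbf K)^l$. Condition on eigenvalues of $\mathbf K$ which satisfy part 1. Then $\|\mathbf H\|\le4$, and the law of $\mathbf H$ is invariant under orthogonal conjugation. Apply Theorem A.2 on a net for each support of size $k$. The probability that some $k\times k$ principal submatrix of $\mathbf H-\frac1n\mathrm{Tr}(\mathbf H)I$ has norm above $C(k/n)^{1/3}$ is at most

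$$2(9en/k)^k\exp(-cC^2n^{1/3}k^{2/3})\le2e^{-n^{1/3}}$$

for large $C$. Now sum over $k$ and $l$. Deleting the diagonal at most doubles the norm.

For part 4, condition on the samples other than $i$. The $t$-th ratio in $\Xi_i$ is the modulus of a centred Gaussian variable with standard deviation at most $1/(1+t)$. By a union bound, the conditional mean of $e^{\Xi_i^2/4}$ is at most an absolute constant $C_0^2$. Also, the supremum over $t\ge t_0$ tends to zero in probability as $t_0\to\infty$, uniformly in $n$.

Fix $k$. For $i\le k$, define $\Xi_i'$ in the same way, using the run with all of the samples $1,\dots,k$ deleted. The same two facts hold for $\Xi_i'$. Under part 1, a step of (2.1) is $C$-Lipschitz, and deleting a sample changes it by at most $C$. Hence this run differs from $w^i_t$ by at most $kC^t$. Both runs are independent of $x_i\sim\mathcal N(0,I/d)$, and $\Pi_t$ is $1$-Lipschitz. It follows that $\Xi_i-\Xi_i'\to0$ in probability, and by uniform integrability that $e^{\Xi_i^2/8}-e^{\Xi_i'^2/8}\to0$ in $L^1$.

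The $\Xi_i'$ are independent given the last $n-k$ samples. Exchangeability and convexity, followed by a variance bound, therefore give

$$\mathbb E\Big(\frac1n\sum_{i\le n}e^{\Xi_i^2/8}-C_0\Big)_+\le\mathbb E\Big(\frac1k\sum_{i\le k}e^{\Xi_i^2/8}-C_0\Big)_+\le\frac{C_0}{\sqrt k}+o(1).$$

As $k$ was arbitrary, part 4 follows. □

The rest of this chapter is deterministic and takes place on the event of Lemma 2.2.

## 2.3 Stability of Gradient Descent

For $l\ge1$, put $\kappa_l=\frac1d\mathrm{Tr}(\mathbf A^{l-1}-\mathbf A^l)$ and $\bar\kappa_l=\kappa_l+\epsilon l^{-p}$. The eigenvalues of $a\mathbf K$ lie in $[c,1]$, so

$$0\le\kappa_l\le Ce^{-cl},\qquad\sum_{l\ge1}\kappa_l=\frac nd\le1-4c_0, \tag{2.3}$$

for some $c_0>0$ depending only on $\bar\gamma$. We follow the algorithm up to time $T_*=\lfloor n^\nu\rfloor$, where $\nu=1/(100p)$.

**Definition 2.3.** For $T\le T_*$, the run is *regular up to time $T$* if, for all $i$,

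$$|z_{i,t+1}-z_{i,t}+F_{i,t}|\le\epsilon\,\Xi_i(1+t)^{-p}+\sum_{s<t}\bar\kappa_{t-s}|F_{i,s}|\qquad(t<T), \tag{2.4}$$

$$|z^i_{j,t}-z_{j,t}|\le n^{-1/3}\qquad(j\ne i,\ t\le T). \tag{2.5}$$

We shall prove regularity by induction on $T$. We first draw its consequences for one sample. Let $V_i=1+\epsilon\,\Xi_i$.

**Lemma 2.4.** Suppose that $\epsilon$ is small in terms of $p$ and that the run is regular up to time $T$.

1. For $t\le T$, we have $|u_{i,t}|\le CV_i$ and $|u_{i,t}|\le e^{C_pV_i^2}(1+t)^{2-p}$.
2. If $r\ge2$ and $\Xi_i\le r^2$, then $\sum_{r\le t\le\min(r^2,T)}\mathrm{ex}(f_i'(z_{i,t}))\le C\log r$.

The constant in part 2 does not depend on $p$.

*Proof.* We drop the index $i$. Since $F_t$ has the sign of $u_t$ and $|F_t|\le|u_t|$, inequality (2.4) gives

$$|u_{t+1}|\le|u_t|-|F_t|+\epsilon\,\Xi(1+t)^{-p}+\sum_{s<t}\bar\kappa_{t-s}|F_s|. \tag{2.6}$$

For small $\epsilon$ we have $\sum_l\bar\kappa_l\le1-2c_0$. Summing (2.6) then yields $|u_t|\le b+2\epsilon\,\Xi\le CV$. Hence $|F_t|\ge\mu|u_t|$, where $\mu=e^{-CV^2}$.

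Let $\pi_t=(1+t/L)^{p-2}$ with $L=C_p/\mu$. If $C_p$ is large and $\epsilon$ is small, then by (2.3),

$$\pi_{t+1}-\pi_t\le c_0\mu\,\pi_{t+1},\qquad\pi_{t+1}\le\pi_{s+1}\pi_{t-s},\qquad\sum_l\bar\kappa_l\pi_l\le1-2c_0 .$$

Multiply (2.6) by $\pi_{t+1}$ and sum to obtain

$$\pi_t|u_t|\le b+C_p\epsilon\,\Xi+\big(c_0-1+(1-2c_0)\big)\sum_{s<t}\pi_{s+1}|F_s|\le C_pV .$$

As $\pi_t\ge((1+t)/L)^{p-2}$, this proves part 1.

For part 2, choose $H=C(\log r)^{1/\beta}\ge1$ so that $\mathrm{ex}(f'(z_t))\le r^{-2}$ whenever $|u_t|>H$. This is possible by (2.2). Let $t_0$ be the first time in the range of summation with $|u_{t_0}|\le H$. The earlier times, or all times if there is no such $t_0$, contribute at most $1$.

Now sum (2.6) starting from $t_0$. The terms containing $\Xi$ add up to at most $1$, and the forces $F_s$ with $s<t_0$ contribute at most $C\sum_ll\bar\kappa_l\le C$. Thus

$$|u_t|+2c_0\sum_{t_0\le s<t}|F_s|\le H+C\qquad(t_0\le t\le T).$$

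By (2.2), the times from $t_0$ onwards contribute at most $CH^{\beta-1}\cdot H\le C\log r$. □

With the constant from part 1, let $S_r=\{i:e^{C_pV_i^2}>r\}$. Outside $S_r$ we have $|u_{i,t}|\le r^{3-p}$ for $r\le t\le T$. Since $V_i^2\le2+2\epsilon^2\Xi_i^2$, Markov's inequality and Lemma 2.2(4) give, for $\epsilon$ small in terms of $p$,

$$|S_r|\le\sum_{i\in S_r}V_i^2\le C_pn\,r^{-10p}. \tag{2.7}$$

Lemma 2.1 with $r=\lceil t/2\rceil$, $S=S_r$ and $\mu=c$ then gives

$$\|u_t\|^2\le n\min\{Cb^2,\ C_p(1+t)^{-10p}\}\qquad(t\le T). \tag{2.8}$$

At any step, some sample may be in a region of negative curvature. Multiplying the norms of the Jacobians would therefore give only an exponential bound. The next lemma does much better.

**Lemma 2.5.** If $p$ is large enough then, under the hypotheses of Lemma 2.4, for all $i$ and $0\le s\le t\le T+1$,

$$\|\mathbf U^i(t,s)\|\le n^{1/80},\qquad\Big|\tau^i(t,s)-\Big(1-\frac nd\Big)\Big|\le C_p(1+t-s)^{-3p}.$$

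*Proof.* We drop the superscript $i$. For $2\le r\le T$, put $S=S_r\cup\{i\}$. As $n^{-1/3}\le r^{-10p}$, equations (2.5) and (2.7) give

$$|S|\le C_pn\,r^{-10p},\qquad|D_{j,l}-a|\le Cr^{3-p}\quad(j\notin S,\ r\le l\le T). \tag{2.9}$$

All products below preserve $\mathcal M$ and are the identity on $\mathcal M^\perp$. We write $|\cdot|_q$ for the normalised Schatten norm of the restriction to $\mathcal M$ (see Proposition A.3).

**Claim 1.** Let $r\le s\le t\le\min(r^2,T+1)$. Form $\widetilde{\mathbf U}(t,s)$ by replacing $D_{j,l}$ with $a$ whenever $\Xi_j>r^2$. Then $\|\widetilde{\mathbf U}(t,s)\|\le C_pr^{C_1}$, where $C_1$ does not depend on $p$.

In the proof of this claim, $D$ denotes the modified coefficients. Fix $s$ and a unit vector $v_s$. Put $v_t=\widetilde{\mathbf U}(t,s)v_s$ and $\zeta_{j,t}=\langle x_j,v_t\rangle$. Then

$$v_t=\mathbf A^{t-s}v_s+\sum_jy_{j,t},\qquad y_{j,t}=\sum_{s\le l<t}(a-D_{j,l})\zeta_{j,l}\,\mathbf A^{t-1-l}x_j .$$

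Let $Z$ and $Z_S$ be the maxima of $\|v_t\|$ and $\|(\zeta_{j,t})_{j\in S}\|$ over the allowed $t$. Let $\chi=C_pr^{3-p}$ bound both $|D_{j,l}-a|$ for $j\notin S$ and the norms in Lemma 2.2(2) for this $S$. As $\|\mathbf A\|\le1$,

$$Z\le1+Cr^2(Z_S+\chi Z).$$

For $j\in S$, write $\zeta_{j,t}=\phi_{j,t}+\langle x_j,y_{j,t}\rangle$. Here $\phi_{j,t}$ collects the initial term, the other indices in $S$ and the indices outside $S$. By the choice of $\chi$,

$$\|(\phi_{j,t})_{j\in S}\|\le2+Cr^2\chi Z .$$

The remaining term is the action of sample $j$ on itself. It satisfies $y_{j,s}=0$ and

$$y_{j,t+1}=\Big(I-a\sum_{k\ne j}x_kx_k^T-D_{j,t}x_jx_j^T\Big)y_{j,t}+(a-D_{j,t})\phi_{j,t}\,x_j .$$

The matrix in brackets has norm at most $1+4\,\mathrm{ex}(D_{j,t})$, because $\theta\mathbf x^T\mathbf x\preceq I$. By Lemma 2.4(2) and (2.5), every consecutive product of these matrices in the window has norm at most $r^C$. Hence $|\zeta_{j,t}|\le r^C\sum_{s\le l\le t}|\phi_{j,l}|$, and so $Z_S\le r^C(1+\chi Z)$.

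Altogether, $Z\le r^{C_1}(1+\chi Z)$ with $C_1$ independent of $p$. We now fix $p\ge2C_1+10$. For $r\ge C_p$ we have $r^{C_1}\chi\le\frac12$, so $Z\le2r^{C_1}$. For smaller $r$, the trivial bound $Z\le C^{r^2}$ suffices. This proves the claim.

**Claim 2.** For all $s\le t\le T+1$, we have $|\mathbf U(t,s)|_2\le C_p(1+t)^p$ and $\|\mathbf U(t,s)\|\le C_p(1+t)^pe^{C\sqrt{\log n}}$.

In the window of Claim 1, $\mathbf U-\widetilde{\mathbf U}$ has norm at most $C^{r^2}$. By telescoping and Lemma 2.2(4), its rank is at most $Cnr^2e^{-r^4/8}$. Therefore

$$|\mathbf U(t,s)|_{2r}\le C_pr^{C_1}+C^{r^2}\big(Cr^2e^{-r^4/8}\big)^{1/(2r)}\le C_pr^{C_1}.$$

Moreover, $\mathbf U=\widetilde{\mathbf U}$ once $r^4>C\log n$.

Split a general interval at the points $r_k=2^{2^k}$, $k\ge0$. The first two steps cost only a constant. We have $\sum_k1/(2r_k)<\frac12$ and

$$\prod_{r_k\le t}C_pr_k^{C_1}\le C_p(1+t)^{2C_1+1}.$$

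Hölder's inequality gives the first bound. For the second, use $C^{r_k^2}$ on the windows with $r_k^4\le C\log n$, and Claim 1 on the others. This proves Claim 2. The first assertion of the lemma follows, since $T^p\le n^{1/100}$.

For the second assertion, it suffices to bound $|\mathbf U(t,s)|_1$, and we may assume $t\ge C_p$. Take $r=\lceil t/2\rceil$ and $s'=\max(s,r)$. Form $\widehat{\mathbf U}(t,s')$ by replacing $D_{j,l}$ with $a$ for $j\in S$. By (2.9), all its coefficients lie in $[a/2,3a/2]$, so its norm on $\mathcal M$ is at most $e^{-c(t-s')}$. Consider

$$\mathbf E=\mathbf U(t,s)-\widehat{\mathbf U}(t,s')\,\mathbf U(s',s).$$

This matrix has rank at most $t|S|\le C_pn\,t^{1-10p}$, and $|\mathbf E|_2\le C_pt^p$ by Claim 2. Hence $|\mathbf E|_1\le C_pt^{-3p}$. Finally, $|\widehat{\mathbf U}(t,s')\mathbf U(s',s)|_1$ is at most $e^{-c(t-s)}$ if $s'=s$, and at most $C_pt^pe^{-ct}$ otherwise. □

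We can now close the induction.

**Lemma 2.6.** If $\delta_0$ is small enough, the run is regular up to time $T_*$. Moreover, for all $i$,

$$\Big|z_{i,t}-\langle x_i,w^i_t\rangle+\sum_{s<t}\tau^i(t,s+1)F_{i,s}\Big|\le n^{-1/3}\qquad(t\le T_*), \tag{2.10}$$

$$|\langle x_i,w^i_{t+1}-w^i_t\rangle|\le\tfrac\epsilon2\,\Xi_i(1+t)^{-p}\qquad(t<T_*). \tag{2.11}$$

*Proof.* Regularity up to time $0$ is trivial. Assume it up to time $T<T_*$, and fix $i$.

First we linearise. By Taylor's theorem, $\Delta_t=w_t-w^i_t$ satisfies

$$\Delta_{t+1}=\mathbf J^i_t\Delta_t-F_{i,t}x_i+\sum_{j\ne i}q_{j,t}x_j,\qquad|q_{j,t}|\le C\langle x_j,\Delta_t\rangle^2 .$$

Let $\ell_t=-\sum_{s<t}F_{i,s}\mathbf U^i(t,s+1)x_i$ for $t\le T+1$. Since $C(T+1)n^{1/80}\le n^{0.02}$, Lemmas 2.2(3) and 2.5 give

$$|\langle x_j,\ell_t\rangle|\le n^{-0.47}\quad(j\ne i),\qquad\Big|\langle x_i,\ell_t\rangle+\sum_{s<t}\tau^i(t,s+1)F_{i,s}\Big|\le n^{-0.47}.$$

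The remainder obeys

$$\|\Delta_t-\ell_t\|\le n^{0.02}\max_{s<t}\Big(\sum_{j\ne i}\langle x_j,\Delta_s\rangle^4\Big)^{1/2}\le Cn^{0.02}\Big(n^{-0.44}+\max_{s<t}\|\Delta_s-\ell_s\|^2\Big).$$

By induction on $t$, we get $\|\Delta_t-\ell_t\|\le n^{-0.4}$. This proves (2.5) and (2.10) for $t\le T+1$.

Next, (2.5) and (2.8) give

$$\frac{\|w^i_{T+1}-w^i_T\|}{\sqrt d}\le\min\{C\delta_0,\ C_p(1+T)^{-5p}\}+Cn^{-1/3}\le\epsilon_T,$$

if $\delta_0$ is small in terms of $p$ and $\epsilon$. So $\Pi_T$ fixes this increment, and (2.11) at time $T$ follows from the definition of $\Xi_i$.

Lastly, for $l\le T$ we have $\sum_j|D^i_{j,l}-a|\le C(\sqrt n\|u_l\|+n^{2/3})\le Cnb$. Telescoping the product therefore gives

$$\big|\tau^i(t,s)-\tfrac1d\mathrm{Tr}\,\mathbf A^{t-s}\big|\le C^{t-s}\delta_0\qquad(s\le t\le T+1).$$

Combine this with Lemma 2.5 and (2.3). For $s<T$ and $l=T-s$,

$$|\tau^i(T,s+1)-\tau^i(T+1,s+1)-\kappa_l|\le\min\{C^l\delta_0,\ C_pl^{-3p}\}\le\epsilon l^{-p},$$

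again if $\delta_0$ is small in terms of $p$ and $\epsilon$. Take the difference of the expansions (2.10) at times $T+1$ and $T$. The last display, (2.11) and the bound $2n^{-1/3}\le\frac\epsilon2(1+T)^{-p}$ give (2.4) at time $T$. □

## 2.4 The Motion of a Single Sample

Let $W^i$ be the minimum norm interpolator of the samples other than $i$. The *leave-one-out pre-activation* of sample $i$ is $P_i=\langle W^i,X_i\rangle$.

**Proposition 2.7.** For a suitable choice of $p,\epsilon,\delta_0$, the following hold for all $i$ and all $t\ge\sqrt{\Xi_i}$.

1. $|u_{i,t}|\le C\,\Xi_i$ and $|z_{i,t}|\le|P_i|+C\sqrt{\Xi_i}$.
2. Suppose that $t\le T_*$ and that $t\psi'(z)\le1$ whenever $|z|\ge H$. If $|P_i|\ge H+C\sqrt{\Xi_i}$, then $|z_{i,t}|\ge H$.

*Proof.* Up to time $T_*$, Lemmas 2.2(4), 2.4 and 2.6 bound all $|z_{j,t}|$ and $|z^i_{j,t}|$, $j\ne i$, by $C(1+\epsilon\sqrt{\log n})$. For $\epsilon$ small in terms of $p$, the corresponding values of $m_j$ are at least $n^{-\nu/2}$. Apply Lemma 2.1 with $S=\emptyset$ to the full run and to each leave-one-out run, whose Gram matrix is a principal submatrix of $\mathbf K$. This gives

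$$\|u_t\|\le1\quad(t\ge T_*),\qquad\|w^i_{T_*}-\sqrt d\,W^i\|\le1 .$$

Part 1 follows for $t\ge T_*$. Its first bound for $t\le T_*$ is contained in Lemma 2.4.

From now on $p$ and $\epsilon$ are fixed, and we absorb them into $C$. Summing (2.11) gives $|\langle x_i,w^i_t\rangle-P_i|\le2+\Xi_i/(1+t)$ for $t\le T_*$. Put

$$t_i=\lceil\sqrt{\Xi_i}\,\rceil,\qquad g_t=P_i-\Big(1-\frac nd\Big)\sum_{s<t}F_{i,s}.$$

The forces are bounded, so (2.10) and Lemma 2.5 yield

$$|g_{t_i}-P_i|\le Ct_i,\qquad|z_{i,t}-g_t|\le Ct_i\quad(t_i\le t\le T_*). \tag{2.12}$$

In this range, if $|g_t|$ exceeds a large multiple of $t_i$, then $F_{i,t}$ has the sign of $g_t$, so $|g_{t+1}|\le|g_t|$. Otherwise $|g_{t+1}|\le Ct_i$. Thus $|g_t|\le|P_i|+Ct_i$, which completes part 1.

For part 2, suppose $t'\in[t_i,t]$ is the first time in this interval with $|z_{i,t'}|<H$. By (2.2), $\sum_{t_i\le s<t'}|F_{i,s}|\le C$. Then (2.12) gives $|z_{i,t'}|\ge|P_i|-C\sqrt{\Xi_i}\ge H$, a contradiction. □

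# Chapter 3

# Time to Interpolation

## 3.1 Tails of the Leave-One-Out Pre-activations

Since $\|W_{\ell_2}\|^2=B^T\mathbf K^{-1}B/d$, Lemma 2.2(1) shows that $b/(2\sqrt\gamma)\le\varrho\le C\delta_0$. We decrease $\delta_0$ once more, so that $2\lambda\varrho^2<\nu$.

**Lemma 3.1.** We have $\max_i|P_i|\le(\varrho+o(1))\sqrt{2\log n}$. If $h=h_n\to\infty$ and $\limsup h/\sqrt{2\log n}<\varrho$, then

$$\#\{i:|P_i|\ge h\}=n\exp\Big(-(1+o(1))\frac{h^2}{2\varrho^2}\Big).$$

*Proof.* The vector $W^i$ is the projection of $W_{\ell_2}$ onto the span of the other features, so $\|W^i\|\le\|W_{\ell_2}\|$. Each $P_i/\|W^i\|$ is standard Gaussian. Markov's inequality gives both upper bounds.

For the lower bound, fix a small $\alpha>0$ and a set $I$ of $\lceil\alpha^4n\rceil$ indices. Let $W^I$ be the minimum norm interpolator of the remaining samples. Given those samples, the variables $Q_i=\langle W^I,X_i\rangle$, $i\in I$, are i.i.d. $\mathcal N(0,\|W^I\|^2)$. As $W_{\ell_2}-W^I\in\mathcal M$, with high probability

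$$\|W_{\ell_2}-W^I\|^2\le\frac Cd\sum_{i\in I}(B_i-Q_i)^2\le C\alpha^4 .$$

In particular, $\|W^I\|\ge\varrho/(1+\alpha)$ with high probability. The number of $i\in I$ with $|Q_i|\ge(1+\alpha)h$ is then conditionally binomial, with mean at least

$$2n\exp\big(-(1+\alpha)^5h^2/(2\varrho^2)\big).$$

For small $\alpha$ this tends to infinity, so with high probability the count is at least half of it.

For $i\in I$, the vector $W^i-W^I$ is independent of $X_i$. It is a projection of $W_{\ell_2}-W^I$, so its norm is at most $C\alpha^2$. By Markov's inequality, with high probability at most $n\exp(-ch^2/\alpha^2)$ indices in $I$ have $|P_i-Q_i|\ge\alpha h$. For small $\alpha$ this is negligible beside the previous count. Let $\alpha\to0$. □

## 3.2 The Training Curve

**Theorem 3.2.** For every saturating $\psi$, $\theta\in(0,\frac14]$, $\bar\gamma>1$ and $\bar b<\infty$, there is $\delta_0>0$ for which the following holds in the setting of Section 1.3. Let $t=t_n\to\infty$ be integers, and put $h=(\lambda^{-1}\log t)^{1/\beta}$.

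1. If $\limsup h/\sqrt{2\log n}<\varrho$, then
$$R(W_t)=\exp\Big(-(1+o(1))\frac{h^2}{2\varrho^2}\Big),$$
and with high probability $\max_i|\langle W_t,X_i\rangle|\ge h$.
2. If $\liminf h/\sqrt{2\log n}>\varrho$, then there is $\alpha'>0$ such that, with high probability,
$$\sup_{s\ge t}\|W_s-W_{\ell_2}\|\le\exp(-t^{\alpha'}).$$

Consequently,

$$\log T_{\rm fit}=(1+o(1))\,\lambda\big(\varrho\sqrt{2\log n}\big)^\beta. \tag{3.1}$$

*Proof.* Call $i$ *exceptional* if $\Xi_i>h^{3/2}$. By Lemma 2.2(4),

$$\sum_{i\text{ exceptional}}\Xi_i^2\le Cne^{-h^3/16}. \tag{3.2}$$

Every other index has $\sqrt{\Xi_i}\le h^{3/4}$, which is $o(h)$ and at most $t/2$. Fix a small $\alpha>0$.

We begin with the lower bound in part 1. Here $t\le T_*$, because $\beta\le2$ and $2\lambda\varrho^2<\nu$. By Definition 1.1, $t\psi'(z)\le1$ for $|z|\ge(1+\alpha)h$. Proposition 2.7(2) shows that every nonexceptional $i$ with $|P_i|\ge(1+2\alpha)h$ has $|z_{i,t}|\ge h$. Its residual has modulus at least $\psi(h)-\psi(b)$, which exceeds $\omega$ for large $n$. By Lemma 3.1 and (3.2), the number of these indices is at least

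$$n\exp\Big(-\big((1+2\alpha)^2+o(1)\big)\frac{h^2}{2\varrho^2}\Big).$$

Letting $\alpha\to0$ gives the lower bound on $R(W_t)$. We have also shown that $\max_i|z_{i,t}|\ge h$ and $T_{\rm fit}>t$ with high probability.

For the upper bounds, let $S$ consist of the exceptional indices and those with $|P_i|\ge(1-2\alpha)h$. For $i\notin S$ and $s\ge t/2$, Proposition 2.7(1) gives $|z_{i,s}|\le(1-\alpha)h$. By (2.2) and Definition 1.1, this implies $m_i(z_{i,s})\ge t^{-1+\alpha/2}$. Lemma 2.1 now yields

$$R(W_t)\le\frac{\|u_t\|^2}n\le C\exp(-ct^{\alpha/2})+\frac Cn\sum_{i\in S}\Xi_i^2. \tag{3.3}$$

In part 1, the last term is at most $Ch^3|S|/n+Ce^{-h^3/16}$. Lemma 3.1 and (3.2) bound $|S|$, and letting $\alpha\to0$ gives the matching upper bound.

In part 2, Lemmas 2.2(4) and 3.1 show that $S$ is empty with high probability, if $\alpha$ is small. Then (3.3) and the monotonicity in Lemma 2.1 prove the claim with $\alpha'=\alpha/3$. As $t^{\alpha'}/\log n\to\infty$, all residuals from time $t$ onwards are below $\omega$, so $T_{\rm fit}\le t$. Taking $h\sim(1\pm\alpha)\varrho\sqrt{2\log n}$ in the two parts proves (3.1). □

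For the three standard nonlinearities, the theorem reads as follows. The middle column applies in the range of part 1.

| $\psi$ | $R(W_t)$ | $T_{\rm fit}$ |
|---|---|---|
| Sigmoid | $\exp\big(-(1+o(1))\frac{\log^2t}{2\varrho^2}\big)$ | $\exp\big((\varrho+o(1))\sqrt{2\log n}\big)$ |
| Tanh | $\exp\big(-(1+o(1))\frac{\log^2t}{8\varrho^2}\big)$ | $\exp\big((2\varrho+o(1))\sqrt{2\log n}\big)$ |
| Probit | $t^{-1/\varrho^2+o(1)}$ | $n^{\varrho^2+o(1)}$ |

This answers Question 1. The fitting time exceeds every power of $\log n$, although the Gram matrix is well conditioned and the labels stay away from the flat part of $\psi$. Given the same targets $B_i$, all three neurons and the plain linear model converge to the same vector $W_{\ell_2}$. The linear model fits them in $O(\log n)$ steps, since its residual is $-(I-\theta\mathbf K)^tB$.

## 3.3 The Price of Interpolation as an Exponent

**Corollary 3.3.** Assume (1.1), and let the $B_i$ be independent of the features. Then Theorem 3.2 holds with $\varrho^2=b^2/(\gamma-1)$. In particular, for Probit,

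$$T_{\rm fit}=n^{\,b^2/(\gamma-1)+o(1)}.$$

*Proof.* Condition on $B$. By rotation invariance, $\|W_{\ell_2}\|^2=B^T(\mathbf X\mathbf X^T)^{-1}B$ has the law of $nb^2((\mathbf X\mathbf X^T)^{-1})_{11}$. The reciprocal of this diagonal entry is the squared distance from $X_1$ to the span of the other rows, which has the $\chi^2_{d-n+1}$ distribution. Hence $\|W_{\ell_2}\|^2\to b^2/(\gamma-1)$ in probability. □

**Remark 3.4.** When the signs are fair, $B$ is pure noise of variance $b^2$ in a linear regression with true parameter $0$ and identity covariance. The best interpolator of [4, Definition 3.1] is then $W_{\ell_2}$, and its excess risk is $\|W_{\ell_2}\|^2$. The exponent in Corollary 3.3 is therefore the fundamental price of interpolation, which answers Question 2.

# Chapter 4

# Conclusion

We have found how long gradient descent on a saturating neuron takes to reach its implicit bias on Gaussian data. The slowest samples are those on which the leave-one-out interpolator is most extreme. Their Gaussian tail determines the training curve, and their maximum determines the fitting time.

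The result has limits. It identifies only the leading term of each exponent, and it assumes isotropic Gaussian features and targets of equal magnitude. It also needs the constant $\delta_0$ in (1.1), which we have not computed. We expect (3.1) to hold for all $b>0$ and $\gamma>1$, but we have not proved this.

# Appendix A

# Concentration and Matrix Norms

The first two statements are standard; see Vershynin [16]. Their constants are absolute.

**Theorem A.1.** If $\mathbf X\in\mathbb R^{n\times d}$, $n\le d$, has i.i.d. standard Gaussian entries, then with probability at least $1-2e^{-s^2/2}$ all its singular values lie within $\sqrt n+s$ of $\sqrt d$.

**Theorem A.2.** Let $\mathbf H\in\mathbb R^{k\times k}$ be fixed. If $v$ is uniform on the unit sphere and $s>0$, or if $v\sim\mathcal N(0,I/k)$ and $0<s\le1$, then

$$\mathbb P\big(|v^T\mathbf Hv-\tfrac1k\mathrm{Tr}\,\mathbf H|>s\|\mathbf H\|\big)\le2e^{-cks^2}.$$

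Moreover, the unit sphere of $\mathbb R^k$ has a subset of at most $9^k$ points on which $\max|v^T\mathbf Hv|\ge\frac12\|\mathbf H\|$ for every symmetric $\mathbf H$.

**Proposition A.3.** (See Bhatia [3, Chapter IV].) For an operator $\mathbf U$ on an $n$-dimensional Euclidean space with singular values $s_j$, and $q\ge1$, put $|\mathbf U|_q=(\frac1n\sum_js_j^q)^{1/q}$. These are norms, and

$$|\mathbf U_1\cdots\mathbf U_k|_q\le\prod_l|\mathbf U_l|_{q_l}\qquad\text{whenever}\quad\sum_l1/q_l\le1/q .$$

Also, $\frac1n|\mathrm{Tr}\,\mathbf U|\le|\mathbf U|_1\le(\mathrm{rank}(\mathbf U)/n)^{1/2}\,|\mathbf U|_2$.
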